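\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor*}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\GMSf}{\mathrm{GMS}_f}
\begin{document}
\title{Greedy Maximal Scheduling under Independent Fading: Instability on a Line, and the Queue Weights that Restore Local Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Greedy Maximal Scheduling (GMS) in single-hop wireless networks whose link rates take finitely many values and are independent across links and slots. Sridharan and Koksal conjectured that GMS supports the stability region of the mean link rates, scaled by the Local Pooling Factor (LPF). We show that this fails on a line of 15 links with node-exclusive interference, whose LPF is one. The fading can be arbitrarily weak, the arrivals can be independent and Poisson, and the load lies strictly inside the stability region of every individual fading state. The example uses widely different mean rates and a load close to the boundary. We also determine which queue weights restore the guarantee. Suppose that a link with queue $q$ and rate $c$ has weight $f(q)c$, where $f$ has a growth index $\beta\in(0,\infty]$. Then the guarantee holds on every network with independent fading if and only if $\beta=\infty$. Thus every power $q^\beta$ fails, while $e^{\sqrt q}-1$ succeeds.
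\end{abstract}

\section{Introduction}

A link scheduler decides in each slot which of a set of interfering wireless links will transmit. The Maxweight policy supports the whole stability region, both with fixed link rates \cite{Tass} and with fading \cite{Andrews,Eryilmaz}, but it solves a hard optimization problem in every slot. Greedy Maximal Scheduling (GMS) is the usual substitute. It scans the links in decreasing order of queue length times current rate, and activates each link that does not interfere with an earlier choice.

With fixed rates, GMS supports the stability region scaled by the Local Pooling Factor (LPF) $\sigma^*$ of the network \cite{Dimakis,Joo}. Trees have $\sigma^*=1$ under the $k$-hop interference model \cite{Joo}, and all networks with $\sigma^*=1$ under node-exclusive interference are known \cite{Birand}.

With fading, GMS still supports half of the stability region under node-exclusive interference \cite{LinShroff}, but this bound makes no use of local pooling. Sridharan and Koksal \cite{SK} designed a greedy scheduler, GFS, that keeps a virtual queue for each link and each fading state of the network. They showed that it supports $\sigma^*\hat\Lambda$, where $\hat\Lambda$ is the stability region for the mean link rates. On the evidence of a simulation with node-exclusive interference, independent links and $\sigma^*=1$, they conjectured that GMS supports this region too. In that setting the conjecture is very natural. A greedy scheduler that looks only at the mean rates already attains $\sigma^*\hat\Lambda$, and GMS in addition prefers links whose channels are good.

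In this paper we show that the conjecture is false in that setting, even on a line (Theorem~\ref{th:line}). We start from a line with fixed rates on which GMS is stable. We then \emph{increase} the rates by independent random amounts, which can be an arbitrarily small fraction of the rates, and the queues grow linearly. Five interior links fall into a sustained oscillation, and the links at the two ends turn this oscillation into backlog. The example has widely different mean rates and a load very close to the boundary of $\hat\Lambda$, so it does not show that the loss of throughput is large.

We also find what has to be changed. If the queue length $q$ in the weight is replaced by a rapidly growing function such as $e^{\sqrt q}-1$, then under independent fading the conjectured guarantee holds on every network (Theorem~\ref{th:steep}). This scheduler has one queue per link and needs no channel statistics. No fixed power of $q$ has the same property.

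\section{System Model}

The network has a finite set $\mathcal E$ of links, single-hop traffic, and a symmetric binary interference relation. A \emph{schedule} is a set of mutually non-interfering links. In slot $t$, link $l$ has rate $c_l(t)\ge0$. Throughout the paper the fading is \emph{independent}: each $c_l(t)$ takes finitely many values, is i.i.d.\ in $t$ with mean $\bar c_l>0$, and is independent of the other links. The arrival vectors $A(t)$ are i.i.d.\ with finite mean $\lambda$ and are independent of the channels. The queues evolve as
\[
q(t+1)=(q(t)-r(t))^++A(t),
\]
where $r_l(t)=c_l(t)$ if $l$ is scheduled and $r_l(t)=0$ otherwise. We write $\|\cdot\|$ for the maximum norm. The network is \emph{stable} if some bounded set of queue vectors is reached from every initial state $q$ in expected time $O(1+\|q\|)$.

Let $f$ be increasing, with $f(0)=0$. The policy $\GMSf$ scans the links in decreasing order of $f(q_l(t))c_l(t)$ and schedules each link that interferes with none already scheduled. Ties are broken by a fixed order, or by an independent random order drawn in each slot. GMS is the case $f(q)=q$.

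\begin{defn}
The function $f$ has \emph{index} $\beta\in(0,\infty]$ if $f(xq)/f(q)\to x^\beta$ as $q\to\infty$ for every $x>1$. Here $x^\infty=\infty$.
\end{defn}

For $S\subseteq\mathcal E$, let $\mathcal M_S$ be the convex hull of the indicator vectors of the maximal schedules within $S$. The mean-rate region $\hat\Lambda$ consists of the vectors $\lambda\ge0$ such that $\lambda_l\le\bar c_l\phi_l$ for all $l$, for some $\phi\in\mathcal M_{\mathcal E}$. We say that $\lambda$ is \emph{strictly inside} a region if $\lambda+\epsilon\bar c$ belongs to it for some $\epsilon>0$.

\begin{defn}[\cite{Joo}]
The LPF $\sigma^*$ is the largest $\sigma$ such that, for every nonempty $S$ and all $\phi,\nu\in\mathcal M_S$, some $l\in S$ has $\nu_l\ge\sigma\phi_l$.
\end{defn}

On a line with node-exclusive interference, link $l$ interferes exactly with $l-1$ and $l+1$. There $\sigma^*=1$, and $\hat\Lambda$ is given by $\lambda_l/\bar c_l+\lambda_{l+1}/\bar c_{l+1}\le1$.

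The closest earlier work is that of Reddy, Sanghavi and Shakkottai \cite{Reddy}, who introduced a fading version of the LPF. Their three-link ON/OFF example is unstable at a load that lies inside $\hat\Lambda$. Its channels, however, are dependent across links, and its arrivals and channel states are arranged together by an adversary. Joo \emph{et al.} \cite{Ryu} design other greedy schedulers for fading channels. Nonlinear queue weights are familiar in exact Maxweight scheduling \cite{Andrews,Eryilmaz,Exp}. Instability through growing oscillations is known in networks that route packets between queues \cite{Kumar,Rybko,Bramson}. Here there is no routing, and the queues interact only through interference. The oscillator that we embed in the line is a relay feedback loop of a classical type \cite{Tsypkin}.

\subsection{Fluid Limits}

We use the fluid limit method \cite{Dai} in a pathwise form. Let $\bar r(t)$ be the mean of $r(t)$ given the past, $q(t)$ and the tie-breaking order. Put
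\[
D(t)=\sum_{i<t}\bigl(A(i)-\lambda-r(i)+\bar r(i)\bigr).
\]
The strong law for the arrivals and Azuma's inequality for the service give, for every $\epsilon>0$,
\begin{equation}\label{eq:noise}
\Prob\bigl(\|D(t)\|\le\epsilon(n+t)\text{ for all }t\ge0\bigr)\to1\qquad(n\to\infty),
\end{equation}
uniformly in the initial state and in $f$.

\begin{lem}\label{lem:fluid}
Take a sequence of sample paths, indexed by $n\to\infty$, with $\|q(0)\|=O(n)$ and $\max_{t\le nT}\|D(t)\|=o(n)$. Along a subsequence, $q(\lfloor nt\rfloor)/n$ converges uniformly on $[0,T]$ to a Lipschitz function $\tilde q$. For almost every $t$,
\[
\tfrac{d}{dt}\tilde q_l(t)\ge\lambda_l-\gamma_l(t),\quad\text{with equality if }\tilde q_l(t)>0.
\]
Here $\gamma(t)$ is a convex combination of vectors, each of which equals $\bar r(t_n)$ along some subsequence of slots with $t_n/n\to t$.
\end{lem}
\begin{proof}
The vector $\bar r$ takes finitely many values. Apply the Arzel\`a--Ascoli theorem to the scaled time spent at each value and to the scaled unused service. Service is unused only when a queue is below its peak rate, which gives the equality. If the limiting time spent at a value has positive derivative at $t$, then that value occurs in slots with $t_n/n\to t$.
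\end{proof}

\section{Greedy Scheduling with Steep Queue Weights}

We begin with the positive result. Its proof adds a correlation inequality to the local pooling argument of \cite{Dimakis,Joo}.

\begin{theorem}\label{th:steep}
Consider any network with independent fading, and arrivals whose rate $\lambda$ is strictly inside $\sigma^*\hat\Lambda$. There is a finite $\beta_0$, depending on the network, channels and arrivals, such that $\GMSf$ is stable for every $f$ of index $\beta>\beta_0$. In particular, it is stable for every $f$ of index $\infty$.
\end{theorem}

\begin{IEEEproof}
Let $\lambda+\epsilon\bar c\in\sigma^*\hat\Lambda$ and $T=1/(\epsilon\min_l\bar c_l)$. It suffices to show that
\begin{equation}\label{eq:half}
\E\|q(\lfloor nT\rfloor)\|\le n/2\quad\text{whenever $n=\|q(0)\|$ is large enough.}
\end{equation}
Indeed, iterating \eqref{eq:half} bounds the expected time to reach a bounded set by $2Tn$.

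Suppose that no $\beta_0$ ensures \eqref{eq:half}. Then there are functions $f_i$, with indices tending to or equal to $\infty$, each of which violates it for arbitrarily large $n$. Choose such values $n_i$ growing so fast that $f_i(n_iy)/f_i(n_ix)\to\infty$ for all rationals $0<x<y$. Consider a fluid limit along this sequence.

Let $t$ be a time at which Lemma~\ref{lem:fluid} applies and $\|\tilde q\|$ is positive and differentiable. Let $S$ be the set of longest fluid queues. They all have the same derivative as $\|\tilde q\|$. In the slots described in Lemma~\ref{lem:fluid}, every link of $S$ with positive rate eventually precedes all links outside $S$. Such a link is therefore scheduled exactly when it belongs to the schedule $I$ obtained by running $\GMSf$ on $S$ alone.

Fix the queues and the tie-breaking order. Moving a link earlier in a greedy scan cannot remove it from the schedule. Hence $\mathbf 1\{l\in I\}$ is nondecreasing in $c_l$ when the other rates are fixed. Independence and Chebyshev's association inequality give
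\[
\bar r_l=\E[c_l\mathbf 1\{l\in I\}]\ge\bar c_l\,\Prob(l\in I),\qquad l\in S.
\]
Since $I$ is maximal in $S$, there is $\nu\in\mathcal M_S$ with $\gamma_l(t)\ge\bar c_l\nu_l$ on $S$. There is also $\phi\in\mathcal M_S$ with $\lambda_l/\bar c_l+\epsilon\le\sigma^*\phi_l$ on $S$. By the definition of the LPF, some $l\in S$ has $\gamma_l(t)\ge\lambda_l+\epsilon\bar c_l$.

Thus $\|\tilde q\|$ decreases at rate at least $1/T$ while it is positive, and $\tilde q(T)=0$. By \eqref{eq:noise}, $\|q(\lfloor n_iT\rfloor)\|/n_i\to0$ in probability. These variables are bounded by $1$ plus the scaled arrivals, so they are uniformly integrable. Their means therefore tend to zero, a contradiction.
\end{IEEEproof}

For ON/OFF channels with a common ON rate, $\GMSf$ does not depend on $f$. In that case Theorem~\ref{th:steep} applies to GMS itself.

\section{A Line Network on which GMS is Unstable}

The following is our main result. We write $c_l^{\min}$ for the smallest value of $c_l$.

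\begin{theorem}\label{th:line}
Let $f$ have index $\beta\in(0,\infty)$, and let $\zeta>0$. On the line of $15$ links with node-exclusive interference, there are independent channels with $0<c_l^{\min}\le c_l\le(1+\zeta)c_l^{\min}$, and a nonempty open set of rate vectors satisfying
\begin{equation}\label{eq:load}
\frac{\lambda_l}{c_l^{\min}}+\frac{\lambda_{l+1}}{c_{l+1}^{\min}}<1,\qquad 1\le l\le14,
\end{equation}
for which $\GMSf$ is unstable under every i.i.d.\ arrival process with those rates. From suitable initial states, $\liminf_t\|q(t)\|/t>0$ with probability arbitrarily close to one. With independent Poisson arrivals, this event has positive probability from the empty state.
\end{theorem}

Condition \eqref{eq:load} places $\lambda$ strictly inside $\hat\Lambda=\sigma^*\hat\Lambda$. Taking $f(q)=q$ disproves the conjecture of \cite{SK}. The two theorems together give a characterization.

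\begin{cor*}
Let $f$ have index $\beta\in(0,\infty]$. Then $\GMSf$ is stable strictly inside $\sigma^*\hat\Lambda$ on every network with independent fading if and only if $\beta=\infty$.
\end{cor*}

The example also embeds in every tree that contains a path of $14k+1$ links, under $k$-hop interference. One uses every $k$th link of the path and gives no traffic to the others.

\subsection{Description of the Network}

The links have three roles:
\[
\underbrace{1\ \ 2\ \ 3}_{\text{pump}}\quad
\underbrace{4\ \ 5}_{\text{anchors}}\quad
\underbrace{6\ \ 7\ \ 8\ \ 9\ \ 10}_{\text{clock}}\quad
\underbrace{11\ \ 12}_{\text{anchors}}\quad
\underbrace{13\ \ 14\ \ 15}_{\text{pump}}.
\]
Links $4,\dots,12$ form the \emph{core}. When all weights are close, fading randomizes the greedy order, and adjacent core links are sometimes idle together. This makes the anchors grow. The difficulty is at the ends, since the work at links $1$ and $2$ drains whenever both are backlogged. The clock removes this obstacle by periodically changing the service available to link $3$. In one phase link $1$ empties and link $2$ accumulates work. In the other, link $1$ refills and keeps link $2$ from draining, while link $3$ accumulates work.

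We describe only the left pump. Every statement about links $1,\dots,5$ and that pump has a mirror image for links $15,\dots,11$, with its own constants and the same proof.

\emph{Scaling.} We will choose speeds $a_l>0$, loads $\rho_l>0$ and independent random variables $\xi_l\ge1$, and set
\[
k_l=a_l^{1/(1+\beta)},\qquad c_l=(k_l\xi_l)^\beta,\qquad\lambda_l=k_l^\beta\rho_l.
\]
For $w\ge0$, let $s_l(w)=\E[\xi_l^\beta\mathbf 1\{l\text{ is scheduled}\}]$ when the links are ranked by $w_l\xi_l$, with some fixed tie-breaking order. At scale $n$, $\GMSf$ uses this ranking with the vector $k_l(f(q_l)/f(n))^{1/\beta}$. Since $f$ is increasing and has index $\beta$, this vector converges along a fluid limit to $w_l=k_l\tilde q_l$. Lemma~\ref{lem:fluid} therefore gives
\begin{equation}\label{eq:fluid}
\dot w_l\ge a_l(\rho_l-s_l),\quad\text{with equality if }w_l>0,
\end{equation}
where $s$ is a convex combination of vectors $s(w')$ with $w'$ arbitrarily close to $w$. The relations for $s(w')$ derived below are linear, so they pass to these combinations.

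A link \emph{beats} a neighbor if it is ranked earlier, and \emph{blocks} the neighbor if it is also scheduled. A link is scheduled exactly when neither neighbor blocks it.

\emph{Parameters.} Let $\eta\in(0,1)$ be the absolute constant of Lemma~\ref{lem:clock} below. We choose, in this order, a small $p>0$ and a large integer $M$, then a small $\delta>0$, and finally a small $\mu>0$. Put $h=\mu^3$ and $\Delta=p^4/4$. Constants in $O(\mu^j)$, and positive constants written $\kappa$, may depend on everything except $\mu$. The value of $\kappa$ may change from line to line.

\emph{Channels.} In the pump, $\xi_1=\xi_2=1$, and $\xi_3$ equals $1$ or $1+h$ with probability $1/2$ each. In the core, $\xi_l=e^{\delta L_l}$, and we call $L_l$ the \emph{level} of link $l$. The following levels are \emph{special}.
\begin{itemize}
\item[(a)] $L_5=2500$ with probability $\mu$, and $L_6=2500$ with probability $2\mu$.
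\item[(b)] For $l=6,7,8,9$: $L_l=100(l-5)$ with probability $\mu$, and $L_{l+1}=100(l-5)+U_l$ with probability $40\mu/\pi_l$. Here $U_6=U_8=0$, while $U_7$ and $U_9$ are uniform on $M$ equally spaced points from $-20$ to $20$. The constants $\pi_l$ are defined below.
\item[(c)] $L_4=700$ with probability $\mu$, and $L_{12}=700$ with probability $\mu$.
\end{itemize}
Given that it is not special, $L_l$ is \emph{low}, equal to $H_l$, with probability $p$. Otherwise it is \emph{high}, equal to $H_l+1000$. We take
\[
H_4=H_{12}=500,\qquad H_l=100(19-l)\quad(5\le l\le11).
\]
Every high level exceeds every low level, and the high levels decrease on both sides of link $5$. A \emph{contest} is the event that both links in (a), or both links in one instance of (b), take the levels listed there. We require $e^{2500\beta\delta}\le1+\zeta$ and $(1+h)^\beta\le1+\zeta$.

\emph{A reference experiment.} Draw the core levels conditioned on none being special, and rank by level. Place links $3$ and $13$ at level $650$, and links $1$ and $15$ last. Let independent fair coins decide whether $2$ beats $3$ and whether $14$ beats $13$. For a core link, let $s_l^0$ be the mean of $\xi_l^\beta\mathbf 1\{l\text{ is scheduled}\}$ in this experiment. Let $\alpha_0$ be the probability that $4$ does not block $3$. Then $p\le\alpha_0\le1-p/2$, and link $3$ is scheduled with probability $s_3^0=\alpha_0/2$.

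Each of the links $2,\dots,14$ beats both its neighbors with probability at least $p^2/2$. For a core link, it suffices that it be high and its core neighbors low. These events are independent for links at distance at least three. Applying this to links $l-1$ and $l+2$ shows that $l$ and $l+1$ are both idle with probability at least $\Delta$. Hence
\begin{equation}\label{eq:idle}
s_l^0+s_{l+1}^0\le e^{2500\beta\delta}(1-\Delta),\qquad3\le l\le12.
\end{equation}
For $6\le l\le9$, let $\pi_l$ be the probability that $l-1$ and $l+2$ are both idle when $l$ and $l+1$ are deleted from the experiment. It depends only on $p$. Considering links $l-2$ and $l+3$ shows that $\pi_l\ge\Delta$.

\emph{Speeds.} Each anchor has speed $4/\Delta$. The other speeds are
\[
a_1=\mu^{-8},\qquad a_2=a_3=\mu^{-3},\qquad a_6=\dots=a_9=2\delta\mu^{-7},\qquad a_{10}=\delta\mu^{-7}.
\]
The loads are specified after Lemma~\ref{lem:service}.

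\subsection{Performance Analysis of GMS on the Line}

We prove Theorem~\ref{th:line} by computing the service rates (Lemma~\ref{lem:service}) and then analyzing the clock (Lemma~\ref{lem:clock}) and the pumps (Lemma~\ref{lem:pump}). Lemma~\ref{lem:return} shows that every fluid limit started in a certain set enters the interior of a larger copy of that set. This yields the growth of the actual queues.

\begin{IEEEproof}[Proof of Theorem~\ref{th:line}]
We start fluid time at $t=1$ and work on $[1,4]$. Define
\[
z_l=\delta^{-1}\log(w_l/t),\qquad y_l=z_l-z_5\quad(6\le l\le10).
\]
Core links are then ranked by $z_l+L_l$. Let $\Omega$ be the region in which
\[
|z_l|<1\text{ for the anchors},\qquad|y_l|<5\text{ for the clock},\qquad550<z_3,z_{13}<750.
\]
Let $\Sgn(x)$ consist of the sign of $x$ when $x\ne0$, and let $\Sgn(0)=[-1,1]$. We use quantities $u$ and $J_l$ that satisfy
\begin{equation}\label{eq:controls}
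\begin{gathered}
u\in\Sgn(y_6),\qquad J_6\in20\Sgn(y_6-y_7),\qquad J_8\in20\Sgn(y_8-y_9),\\
J_7=y_7-y_8,\qquad J_9=y_9-y_{10},\qquad J_5=J_{10}=0.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:service}
There are constants $\rho_l=s_l^0+O(\mu)$ for $6\le l\le10$, $\bar\alpha=\alpha_0+O(\mu)$, and $C_0\ge0$ independent of $\mu$, such that $s=s(w)$ satisfies the following throughout $\Omega$, with $u$ and $J$ as in \eqref{eq:controls}.
\begin{itemize}
\item[(i)] For $6\le l\le10$, $s_l=\rho_l+\mu^2[(-1)^lu+J_l-J_{l-1}+e_l]$ with $|e_l|\le\eta/4$.
\item[(ii)] Let $\alpha$ be the probability, given $\xi_3$, that $4$ does not block $3$. Then $\alpha=\alpha_0+O(\mu)$. If link $3$ loses to level $700$ of link $4$, then $\alpha=\bar\alpha-\mu^2(u+e)$ with $|e|\le1/2$. Otherwise $\alpha>\bar\alpha$.
\item[(iii)] $s_5=s_5^0+O(\mu)$ and $s_4+C_0s_3=s_4^0+C_0\alpha_0/2+O(\mu)$.
\end{itemize}
\end{lem}
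\begin{proof}
In $\Omega$, the values $z_l$ of adjacent core links differ by less than $12$. Outside a contest their levels differ by at least $80$, so the levels decide the comparison. Link $3$ beats level $500$ of link $4$ and loses to level $1500$. Link $4$ can beat link $5$ only at level $1500$. It follows that the pumps do not affect which of the links $5,\dots,11$ are scheduled.

We split the states of the core into three classes. States without a contest make a contribution to $s_5,\dots,s_{11}$ that is constant on $\Omega$. States with a contest and at least three special links have probability $O(\mu^3)$. In the remaining states, exactly two links are special and they form a contest. Define $\rho_l$ by adding the contributions of the first and third classes, with each contest decided by a fair coin.

Contest (a) has probability $2\mu^2$. Put $u=1$ if link $6$ wins and $u=-1$ otherwise. With conditional probability at least $1-7p$, the other seven core links are high. The scheduled core links are then $4,6,8,10,12$ if $u=1$, and $5,7,9,11$ if $u=-1$. This gives the term $(-1)^lu\mu^2$.

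Contest (b) between $l$ and $l+1$ has probability $40\mu^2/\pi_l$. These two links come after all other core links, so the outcome affects only them. It matters exactly when $l-1$ and $l+2$ are both idle, which has conditional probability $\pi_l$. Link $l$ wins with probability $\frac12+J_l/40$, up to an error $O(1/M)$ when $l=7,9$. This adds $\mu^2J_l$ to $s_l$ and subtracts it from $s_{l+1}$.

Since $1\le\xi_l^\beta\le e^{2500\beta\delta}$, the total error $e_l$ is at most an absolute constant times $p+1/M+\beta\delta$, plus $O(\mu)$. This proves (i).

Link $4$ blocks $3$ exactly when it beats $3$ and is not blocked by $5$. When $3$ loses to level $700$, the same splitting defines $\bar\alpha$ and gives the formula in (ii). Beating level $700$ increases $\alpha$ by $\Prob(L_4=700,\ 5\text{ idle})\ge\kappa\mu$, which exceeds $2\mu^2$. This proves (ii).

Special levels have total probability $O(\mu)$, so $s_5=s_5^0+O(\mu)$. Let $b$ be the probability that $2$ does not block $3$. This event is determined by $w$ and $\xi_3$, so it is independent of the core. A low link $4$ is scheduled exactly when $5$ is idle and $2$ blocks $3$. Therefore
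\[
s_3=b\alpha_0+O(\mu),\qquad s_4=s_4^0-C_1(b-\tfrac12)+O(\mu),
\]
where $C_1=e^{500\beta\delta}\Prob(4\text{ low},\ 5\text{ idle})$ in the reference experiment. Take $C_0=C_1/\alpha_0$.
\end{proof}

The clock links receive the loads given by Lemma~\ref{lem:service}. For the others we set
\[
\rho_l=s_l^0+\Delta/4\ \text{ for the anchors},\qquad\rho_1=\rho_3=\bar\alpha/2,\qquad\rho_2=1-\bar\alpha/2-h.
\]
Then $\rho_1+\rho_2=\rho_2+\rho_3=1-h$. By \eqref{eq:idle}, the adjacent sums with $3\le l\le12$ are also less than one when $\delta$ and $\mu$ are small. Since $\xi_l\ge1$, condition \eqref{eq:load} holds.

Introduce the clock time $\theta=\mu^{-5}\log t$, and write a prime for $d/d\theta$. For a clock link,
\[
y_l'=\frac{\mu^5t}{\delta}\Bigl(\frac{a_l(\rho_l-s_l)}{w_l}-\frac{\dot w_5}{w_5}\Bigr).
\]
In $\Omega$ we have $e^{-6\delta}\le t/w_l\le e^{6\delta}$, and the second term contributes $O(\mu^5)$. Lemma~\ref{lem:service}(i) thus gives
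\begin{equation}\label{eq:clock}
y_l'=-2[(-1)^lu+J_l-J_{l-1}]+\tilde e_l\quad(6\le l\le9),\qquad y_{10}'=-u+J_9+\tilde e_{10},
\end{equation}
with $|\tilde e_l|\le\eta$. This system resembles a conducting rod with a thermostat at one end and a heater at the other. The effect of $u$ cancels within the pairs $\{6,7\}$ and $\{8,9\}$, so it returns to link $6$ only by conduction from link $10$.

\begin{lem}\label{lem:clock}
There are absolute constants $\eta,T_0,T_1>0$ and a compact set $\mathcal C\subset\mathbb R^5$ with nonempty interior such that every solution of \eqref{eq:controls} and \eqref{eq:clock} that starts in $\mathcal C$, with $|\tilde e_l|\le\eta$, has the following properties while it is defined. It satisfies $\|y\|<4$. In every interval of length $T_1$ it visits the interior of $\mathcal C$. Every such interval also contains an interval of length $T_0$ on which $y_6<0$, and a later one of length $T_0$ on which $y_6>0$.
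\end{lem}
\begin{proof}
While $\|y\|<5$, the derivatives of $y_6-y_7$ and $y_8-y_9$ are $-4J_6$ and $-4J_8$, plus terms of size at most $44+2\eta$. If these differences start in $[-\eta,\eta]$, they therefore shrink to zero within time $\eta$ and stay there. Put
\[
X=\tfrac12(y_6+y_7),\qquad Y=\tfrac12(y_8+y_9)-X,\qquad Z=y_{10}-X.
\]
Up to errors bounded by an absolute constant times $\eta$,
\begin{equation}\label{eq:XYZ}
X'=Y,\qquad Y'=Z-3Y,\qquad Z'=-Z-u,
\end{equation}
and $u$ is the sign of $X$ whenever $|X|>\eta$.

First solve \eqref{eq:XYZ} without errors, with $u=1$, $X(0)=0$, $(Y_0,Z_0)\in[0,2]^2$ and $S=Y_0+Z_0>0$. Let $g(\theta)=\frac12(1-e^{-\theta})-\frac16(1-e^{-3\theta})$. Then
\[
X(\theta)=Y_0\frac{1-e^{-3\theta}}3+Z_0g(\theta)-\int_0^\theta g\ \ge\ Sg(\theta)-\int_0^\theta g.
\]
Since $g(\theta)\sim\theta^2/2$ at zero, there is $\theta_0>0$ such that $\int_0^\theta g\le\frac25\theta g(\theta)$ for $\theta\le\theta_0$. Also $X\to-\infty$. So $X$ has a first positive zero $T$, and $T\ge\min(\frac52S,\theta_0)$. On $[0,T]$ we have $0\le X\le4/3$ and $|Y|,|Z|\le2$.

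The function $Z$ decreases, and $Y\ge0$ as long as $Z\ge0$. At some time before $T$ we have $Y<0$. From then on both $Y$ and $Z$ are negative, and they stay above $-1$. Thus
\[
(Y^+,Z^+):=-(Y(T),Z(T))\in(0,1)^2.
\]
The zero at $T$ is transversal, so $T$, $Y^+$ and $Z^+$ are continuous in $(Y_0,Z_0)$. Since $(3X+Y+Z)'=-1$, the new sum $S^+=Y^++Z^+$ equals $T-S$. In particular, $S^+\ge\frac32S$ when $S\le\frac25\theta_0$. On the compact set where $S\ge\frac25\theta_0$, the sum $S^+$ has a positive minimum. We can therefore choose $S_*>0$ such that $S\ge S_*$ implies $S^+>S_*$. Choose $Y_*>0$ below the minimum of $Y^+$ on $\{S\ge S_*\}$. The map $(Y_0,Z_0)\mapsto(Y^+,Z^+)$ then sends the compact set
\[
Q=\{Y_*\le Y\le2,\ \ 0\le Z\le2,\ \ Y+Z\ge S_*\}
\]
into its interior.

Let $\mathcal C$ be the set where $(Y,Z)\in Q$ and $|X|,|y_6-y_7|,|y_8-y_9|\le\eta$. Now allow errors, and start in $\mathcal C$. Since $Y_0\ge Y_*$ and all derivatives are bounded, $X$ exceeds $\eta$ within time $O(\eta)$, whatever $u$ does. From then on $u=1$, and by Gronwall's inequality the solution stays within $O(\eta)$ of the error-free one until $X$ returns to $\eta$. Uniformly on $Q$, the error-free $X$ is at least a positive constant times $\min(\theta,T-\theta)$, and $Y(T)<-Y_*$. So the return occurs at time $T+O(\eta)$, and $X$ reaches zero within a further time $O(\eta)$. If $\eta$ is small, $-y$ is at that moment in the interior of $\mathcal C$.

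The system is symmetric under $y\mapsto-y$, so the argument repeats with alternating signs. The lengths of these half-cycles are bounded above and below by positive absolute constants, which gives $T_0$ and $T_1$. Throughout, $\|y\|\le10/3+O(\eta)<4$.
\end{proof}

For the pump, define
\[
V=\max\{w_1,\ w_2,\ (1+h)w_3\},\qquad R=\frac{w_2+w_3}{2t},
\]
and consider the conditions
\begin{equation}\label{eq:pumpset}
V\le e^{710\delta}t,\qquad R\ge e^{660\delta},\qquad w_3-w_2\le\mu t.
\end{equation}
Let $K$ be the set of $w\ge0$ such that, at $t=1$, the anchors satisfy $|z_l|\le1/2$, the clock satisfies $y\in\mathcal C$, and both pumps satisfy \eqref{eq:pumpset}. This set is compact and has nonempty interior. We take interiors relative to $\mathbb R_+^{15}$. For small $\delta$ we have $2e^{650\delta}-e^{710\delta}\ge e^{580\delta}$, and hence
\begin{equation}\label{eq:window}
V\le e^{710\delta}t\ \text{ and }\ R\ge e^{650\delta}\quad\Longrightarrow\quad580\le z_3\le710.
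\end{equation}
In particular, a fluid limit that starts in $K$ starts in $\Omega$.

\begin{lem}\label{lem:pump}
Let a fluid limit start in $K$. As long as it stays in $\Omega$ and $t\le4$, we have $V\le e^{710\delta}t$ and $R\ge e^{650\delta}$. If also $t\ge2$, all three inequalities in \eqref{eq:pumpset} are strict.
\end{lem}
\begin{proof}
Put $x_l=w_l/a_l$, so that $\dot x_l=\rho_l-s_l$ when $x_l>0$. Exactly one of links $1$ and $2$ is scheduled, so $s_1+s_2=1$. When $2$ beats $1$, exactly one of links $2$ and $3$ is scheduled.

\emph{Step 1: the upper bound.} We claim that $\dot V\le0$ almost everywhere on $\{V>e^{705\delta}t\}$. At a point of differentiability, the terms that attain the maximum have a common derivative. There are three cases.
\begin{itemize}
\item Link $1$ attains the maximum. If link $2$ does not, then $s_1=1$. If it does, then $\dot x_1+\dot x_2=-h$.
\item Link $2$ attains it and link $1$ does not. If link $3$ does not, then $s_2=1$. If it does, then $\dot x_2+\dot x_3\le-h$.
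\item Only link $3$ attains it. When $\xi_3=1+h$, it beats both link $2$ and level $700$ of link $4$. So $s_3>\bar\alpha/2=\rho_3$, by Lemma~\ref{lem:service}(ii).
\end{itemize}
In each case the common derivative is negative. Thus $V(t)\le\max\{V(1),e^{705\delta}t\}$, which proves both claims about $V$. It also shows that $x_1=O(\mu^8)$.

\emph{Step 2: the order of links $2$ and $3$.} Put $G=x_2-x_3$ and $N=x_2+x_3$. If $G<0$, link $3$ always beats link $2$ and is scheduled with probability $\alpha_0+O(\mu)$. Then $\dot G\ge\alpha_0-O(\mu)$. Initially $G\ge-\mu^4$, so $G\ge0$ from time $1+O(\mu^4)$ onward. This proves the claim about $w_3-w_2$. Since $\dot R=O(\mu^{-3})$, the ratio $R$ changes by $O(\mu)$ during this initial period.

\emph{Step 3: the gain in one window.} Divide the remaining time into windows of length $4T_1\mu^5$. Within a window, $R$ changes by $O(\mu^2)$. By Lemma~\ref{lem:clock}, each window contains an interval $I_-$ on which $u=-1$, and a later interval $I_+$ on which $u=1$, both of length $T_0\mu^5$. Put $m=T_0\mu^7/4$.

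Consider a window that begins with $R\le e^{680\delta}$. Since $w_3\le w_2$, link $3$ loses to level $700$ of link $4$ throughout it. Hence $\alpha\ge\bar\alpha+\mu^2/2$ on $I_-$, and $\alpha\le\bar\alpha-\mu^2/2$ on $I_+$.

Let $\chi(t)$ be the total weight, in the convex combination of \eqref{eq:fluid}, of the rankings in which $1$ beats $2$. For these rankings $s_2+s_3\le\alpha_0+O(\mu)$. For the others $s_2+s_3\le1+O(h)$. Therefore
\begin{equation}\label{eq:N}
\dot N\ge\kappa\chi-O(\mu^3).
\end{equation}
Moreover, $\dot x_1+\dot x_2\ge-h$ and $x_1=O(\mu^8)$. It follows that
\begin{equation}\label{eq:ratchet}
\text{on any subinterval of the window, each of $x_2$ and $N$ falls by at most $O(\mu^8)$.}
\end{equation}

On $I_-$, suppose that $G<m$. Since $hx_3\ge\mu^6>m$, link $3$ beats link $2$ when $\xi_3=1+h$. It is thus scheduled with probability at least $\rho_3+\mu^2/4$, and $s_2\le1-\rho_3-\mu^2/4$. So $\dot G\ge\mu^2/2-h\ge\mu^2/4$. Consequently $G\ge m$ at the end of $I_-$.

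Suppose that $G$ reaches zero later in the window. Since $N=2x_2-G$, it follows from \eqref{eq:ratchet} that $N$ gains at least $m-O(\mu^8)$ between the end of $I_-$ and that time.

Otherwise $G>0$ throughout $I_+$, so link $2$ beats link $3$ there when $\xi_3=1$. This gives
\[
s_2\ge1-\bar\alpha/2+\mu^2/4-\chi,\qquad\text{and hence}\qquad\dot x_2\le\chi-\mu^2/4.
\]
By \eqref{eq:ratchet}, $\int_{I_+}\chi\ge m-O(\mu^8)$. By \eqref{eq:N}, $N$ gains at least $\kappa m-O(\mu^8)$ on $I_+$.

In both cases, \eqref{eq:ratchet} shows that $N$ gains at least $\kappa\mu^7$ over the whole window. So $w_2+w_3$ gains at least $\kappa\mu^4$, while $t$ increases by $O(\mu^5)$. Hence $R$ gains at least $\kappa\mu^4$.

\emph{Step 4: the lower bound.} The ratio $R$ increases over every window that begins at or below $e^{680\delta}$, and it varies by $O(\mu^2)$ within any window. Thus $R\ge e^{660\delta}-O(\mu)>e^{650\delta}$ at all times. There are at least $\kappa\mu^{-5}$ windows before $t=2$, so one of them begins above $e^{680\delta}$. From then on $R\ge e^{680\delta}-O(\mu^2)>e^{660\delta}$.
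\end{proof}

\begin{lem}\label{lem:return}
Every fluid limit with $w(1)\in K$ stays in $\Omega$ on $[1,4]$. At some time $t\in(2,3)$, the vector $w(t)/t$ is in the interior of $K$.
\end{lem}
\begin{proof}
Work up to the first exit from $\Omega$. By Lemma~\ref{lem:service}(iii) and the choice of loads and speeds,
\[
\dot w_5=1+O(\mu),\qquad\dot w_4+C_0a_4\mu^3\dot w_3=1+O(\mu).
\]
Since $w_3$ is bounded, every anchor satisfies $w_l(t)=w_l(1)+t-1+O(\mu)$. For small $\delta$, and then small $\mu$, this gives $|z_l(t)|\le1/(2t)+1/10$. Lemma~\ref{lem:clock} gives $\|y\|<4$. Lemma~\ref{lem:pump} and \eqref{eq:window} give $580\le z_3,z_{13}\le710$. So there is no exit from $\Omega$.

For $t\ge2$, the anchor and pump conditions that define $K$ hold strictly for $w(t)/t$. The vector $y$ is unchanged by scaling, and it visits the interior of $\mathcal C$ in every interval of length $4T_1\mu^5$.
\end{proof}

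We now return to the actual queues. Write $W_l(t)=k_lq_l(t)$, with $t$ again counting slots. There are $\epsilon>0$ and $n_0$ with the following property. If $n\ge n_0$, $W(0)\in nK$, and $\|D(t)\|\le\epsilon n$ for $t\le3n$, then there is a slot $t'\in[n,2n]$ such that
\[
W(t')\in(n+t')K\qquad\text{and}\qquad W_5(t)\ge(n+t)/2\quad\text{for }t\le t'.
\]
Otherwise, a sequence of counterexamples with $n\to\infty$ and $\epsilon\to0$ would have a fluid limit that contradicts Lemma~\ref{lem:return}.

Start with $W(0)\in nK$, and suppose that $\|D(t)\|\le\epsilon(n+t)/5$ for all $t$. From any slot $t_j$, the increments of $D$ over the next $3(n+t_j)$ slots are at most $\epsilon(n+t_j)$. The property can therefore be applied repeatedly, and it gives $W_5(t)\ge(n+t)/2$ for all $t$.

By \eqref{eq:noise}, the assumed bound on $D$ has probability tending to one as $n\to\infty$. This remains true, with $D$ still centered at the constructed $\lambda$, if the actual arrival rate is within $\epsilon/10$ of $\lambda$. We thus obtain an open set of rates. Finally, for large $n$ there is an integer queue vector with $W\in nK$. Independent Poisson arrivals produce it from the empty state in one slot with positive probability.
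\end{IEEEproof}

\section{Conclusion}

Independent fading can destroy the local pooling guarantee of GMS, even on a line with node-exclusive interference and even when the fading is arbitrarily weak. The same is true for every power of the queue length. Queue weights of infinite index restore the guarantee on every network with independent fading, without virtual queues. Our example leaves two questions open: how large the loss on a line or a tree can be, and whether instability can occur when all links have the same rate distribution.

\end{document}
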